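# When Inverse Reinforcement Learning Identifies the Optimal Policy for Agents With Non-Exponential Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) seeks the reward function behind an observed policy. Many rewards fit the same policy, so one must ask whether they at least agree on what is optimal. Skalse and Abate studied this question for resolute, naïve and sophisticated agents with non-exponential discounting, and gave sufficient conditions for a negative answer in acyclic environments. We give necessary and sufficient conditions. For naïve and sophisticated agents in an acyclic environment, with any non-increasing discount function, the optimal policy is identifiable exactly when the agent's discounting matches the target discounting up to a threshold that we call the control depth. With cycles and hyperbolic discounting, it is identifiable exactly when all effects of actions decay at one geometric rate and the target discount rate takes one explicit value. We also determine the ambiguity of the resolute model, which was left open. A resolute hyperbolic agent that is observed at enough times reveals the optimal policy for every discount function at once, which corrects the earlier negative claim about such agents.

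## 1 Introduction

IRL infers what an agent wants, modelled as a reward function, from what it does, modelled as a policy. The inference runs through a behavioural model that links the two. Such models are rarely injective, so even unlimited data leaves a set of candidate rewards. If the learnt reward is to be optimised on the agent's behalf, what matters is whether the candidates recommend the same actions.

Discounting complicates this question. Human choices are commonly modelled with the hyperbolic weights $1/(1+\kappa t)$, whereas a learnt reward is usually optimised with the exponential weights $\gamma^t$. Non-exponential weights also make preferences change over time (Strotz 1955). An agent may then keep its initial plan (*resolute*), replan at every step (*naïve*), or anticipate its own later choices (*sophisticated*).

Skalse and Abate (2025), henceforth SA, introduced a Boltzmann model for each type. For acyclic environments with $n$ states, they characterised the naïve and sophisticated ambiguity by a form of potential shaping (SA Theorems 5–7). They then stated two negative results, for all three types and every true reward. If two discount functions differ at some time $t\le n-1$, there is an environment in which behaviour under the first does not determine behaviour under the second (SA Theorem 8). If they differ at $t=1$, this happens in every environment where actions affect transitions (SA Theorem 9).

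These results do not decide what happens in a given environment once $\gamma$ matches the agent's first discount weight. SA also list the resolute model, unbounded episodes and misspecified discounting as open. We obtain the following.

1. **A sharp threshold.** Each acyclic environment has a control depth $L$. For non-increasing discount functions, naïve or sophisticated behaviour transfers from one to another if and only if they agree up to time $L$ (Theorem 5). The thresholds $1$ and $n-1$ of SA are the extreme cases. A criterion for misspecified discounting follows (Corollary 1).
2. **Unbounded episodes.** We extend the exact characterisation to environments with cycles (Theorems 3 and 4). For hyperbolic discounting, and every other mixture of exponentials, we determine all environments and rates $\gamma$ for which the optimal policy is identifiable (Theorem 6).
3. **Resolute agents.** We compute their ambiguity for every discount function (Theorem 1), and show that hyperbolic discounting makes it as small as possible (Theorem 2). In particular, SA Theorem 9 is false for resolute agents.
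4. **Individual policies.** For a given sophisticated policy, identifiability is a matrix identity (Theorem 7). For a given naïve policy, deciding it is coNP-hard (Theorem 8).

### Related Work

The closest work is SA, whose behavioural models we use. Under exponential discounting, Boltzmann and entropy-regularised policies determine the expected reward up to potential shaping (Ng, Harada, and Russell 1999; Cao, Cohen, and Szpruch 2021; Skalse et al. 2023). Magnac and Thesmar (2002) give the econometric counterpart. Kalouptsidi, Scott, and Souza-Rodrigues (2021) give linear-algebraic criteria for identifying counterfactuals in exponentially discounted models, and Theorem 7 is in that spirit.

Ambiguity is known to shrink when several discount rates or environments are observed (Cao, Cohen, and Szpruch 2021; Rolland et al. 2022; Liu and Lin 2026; Villin et al. 2026). It also shrinks when a fixed reward produces a time-varying policy over a finite horizon (Kim et al. 2021; Cao, Cohen, and Szpruch 2021). Theorem 2 shows that one resolute agent can play the role of many exponential agents. It uses the known representation of hyperbolic discounting as a mixture of exponentials (Sozou 1998; Fedus et al. 2019).

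Abbring, Daljord, and Iskhakov (2025) identify the parameters of sophisticated quasi-hyperbolic agents under exclusion restrictions. They use the fact that the observed choices fix such an agent's continuation policy, as we do in Theorem 3. We instead take the discount function as known and leave the reward unrestricted.

## 2 Preliminaries

This section fixes our notation and our notion of identification.

### Reinforcement Learning

An environment has a finite set $\mathcal S$ of $n$ states, a terminal state, a finite set $\mathcal A$ of at least two actions, and a transition function $\tau$. The row vector $P(s,a)\in\mathbb R^{\mathcal S}$ lists the probabilities of moving to each non-terminal state. Every model below depends only on expected one-step rewards, so we take a reward to be a function $R:\mathcal S\times\mathcal A\to\mathbb R$. No reward is received after termination.

For a stationary policy $\pi$, we write $P_\pi$ for the matrix with rows $P_\pi(s)=\sum_a\pi(a|s)P(s,a)$, and $R_\pi(s)=\sum_a\pi(a|s)R(s,a)$. A *decision rule* is a deterministic stationary policy.

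We call $\tau$ *episodic* if every policy terminates with probability one from every state, and *acyclic* if no state can be revisited. SA's appendix calls these "unbounded episodic" and "bounded episodic". **All transition functions in this paper are episodic.**

For $\gamma\in(0,1]$, a policy is *$\gamma$-optimal* if it maximises $\mathbb E\sum_t\gamma^tR(s_t,a_t)$ from every state. The $\gamma$-optimal actions are the maximisers of the optimal $Q$-function $Q^\star$.

### Inverse Reinforcement Learning

Fix $\beta>0$. The *Boltzmann policy* of a function $Q$ is $p(a|s)\propto\exp\beta Q(s,a)$. Knowing $p$ is equivalent to knowing all differences $Q(s,a)-Q(s,b)$, so the value of $\beta$ plays no role in our results. The Boltzmann policy of $Q^\star$ is called *Boltzmann-rational*.

Throughout, $p$ denotes a stationary policy with full support. Its *modes* at $s$ are its most likely actions there. We let $\pi_p$ be the policy that is uniform on the modes, and put

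$$R_p(s,a)=\frac1\beta\log\frac{p(a|s)}{\max_b p(b|s)}.$$

Thus $p$ is the Boltzmann policy of $Q$ if and only if $Q(s,a)=R_p(s,a)+\Phi(s)$ for some *potential* $\Phi\in\mathbb R^{\mathcal S}$.

### Partial Identifiability

**Definition 1.** The *feasible set* of an observed policy is the set of rewards that produce it under a given behavioural model. A feasible set *identifies* an object, such as the set of $\gamma$-optimal policies, if that object is the same for all its members. A model identifies the object if all its feasible sets do.

This is the comparison of ambiguities used by Skalse et al. (2023).

## 3 The Non-Exponential Setting

A *discount function* is a map $d:\mathbb N\to[0,1]$ with $d(0)=1$. We put

$$G_d(z)=\sum_{k\ge0}d(k+1)z^k,$$

and write $G_\gamma(z)=\gamma/(1-\gamma z)$ in the case $d(t)=\gamma^t$. The series converges at every $P_\pi$ by Lemma 1 in the appendix.

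We call $d$ *gapless* if $d(t)=0$ implies $d(t+1)=0$. Every positive or non-increasing $d$ is gapless. We call $d$ a *mixture* if $d(t)=\int x^t\,d\nu(x)$ for a probability measure $\nu$ on $[0,1]$ that is not a point mass. Hyperbolic discounting is the mixture with density $\kappa^{-1}x^{1/\kappa-1}$. Quasi-hyperbolic discounting, where $d(t)=\alpha\delta^t$ for $t\ge1$ and $\alpha,\delta\in(0,1)$, is a mixture with atoms at $0$ and $\delta$.

### Behavioural Models for General Discounting

Let $V_t(s)$ be the supremum, over all policies started at $s$, of $\mathbb E\sum_{k\ge0}d(t+k)R(s_k,a_k)$. Then

$$Q_t(s,a)=d(t)R(s,a)+P(s,a)V_{t+1},\qquad V_t(s)=\max_aQ_t(s,a).\tag{1}$$

**Definition 2** (following SA).

- The *Boltzmann-resolute* policy at time $t$ is the Boltzmann policy of $Q_t$.
- The *Boltzmann-naïve* policy is the Boltzmann policy of $Q^{\mathrm N}=Q_0$.
- For stationary $\pi$, let $Q^\pi(s,a)=R(s,a)+P(s,a)G_d(P_\pi)R_\pi$. Call $\pi$ *canonical* if it is uniform on the maximisers of $Q^\pi$ in each state. The Boltzmann policy of such a $Q^\pi$ is *Boltzmann-sophisticated*.

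We write $F^{\mathrm N}_d(p)$ and $F^{\mathrm S}_d(p)$ for the naïve and sophisticated feasible sets. In an acyclic environment, backward induction gives exactly one canonical policy. With cycles we assume neither existence nor uniqueness: $R\in F^{\mathrm S}_d(p)$ means that some canonical policy for $R$ yields $p$. For exponential $d$, both models are Boltzmann-rational.

SA print the resolute $Q$-function without the factor $d(t)$ in (1). That factor is needed for its maximisers to be resolute. Appendix B shows that our correction of SA Theorem 9 holds under either formula.

Since a resolute policy depends on time, we must specify when it is observed.

**Definition 3.** An *observation set* is a set $\Omega\subseteq\mathcal S\times\mathbb N$ such that $(s',t+1)\in\Omega$ whenever $(s,t)\in\Omega$ and $s'\in\mathcal S$ is a possible successor of $s$. We write $\Omega_s=\{t:(s,t)\in\Omega\}$.

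SA define policies on all histories, which corresponds to $\Omega=\mathcal S\times\mathbb N$. The pairs reachable from an initial distribution also form an observation set.

### Control Depth

We need a measure of how long the consequences of a single action can last.

**Definition 4.** A *contrast* at $s$ is a vector $w=P(s,a)-P(s,b)$. The *control depth* $L(s)$ is the supremum of all $k\ge1$ such that

$$wP_{\pi_1}\cdots P_{\pi_{k-1}}\ne0$$

for some contrast $w$ at $s$ and some decision rules $\pi_i$. It is $0$ if there is no such $k$. We put $L(\tau)=\max_sL(s)$.

In words, $L(s)$ is the longest delay at which the choice at $s$ can change the state distribution. SA's "non-trivial" transition functions are those with $L(\tau)\ge1$. Every acyclic $\tau$ has $L(\tau)\le n-1$, with equality for the chain used to prove SA Theorem 8.

## 4 Partial Identifiability for General Discounting

We first describe the feasible sets, and then determine what they identify. The proofs are in Appendix A.

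### Exact Characterisation

Fix any decision rule $\pi$. The *effect sequence* of a reward $\Delta$ at $(s,a,b)$ is

$$c_0=\Delta(s,a)-\Delta(s,b),\qquad c_k=\big(P(s,a)-P(s,b)\big)P_\pi^{k-1}\Delta_\pi\quad(k\ge1).$$

**Theorem 1.** *For any $d$ and any observation set $\Omega$, the rewards $R$ and $R+\Delta$ have the same Boltzmann-resolute policy on $\Omega$ if and only if, for all $s,a,b$, the effect sequence of $\Delta$ at $(s,a,b)$ satisfies*

$$\sum_{k\ge0}d(t+k)\,c_k=0\qquad\text{for all }t\in\Omega_s.\tag{2}$$

The resolute ambiguity is therefore a linear space that does not depend on $R$. Each observed time adds constraints. For exponential $d$ the constraints at different times are proportional, but for other $d$ they can force every $c_k$ to vanish.

**Definition 5.** A reward $\Delta$ is *neutral* if, for every starting state and every $k$, the expected reward at step $k$ is the same under all policies.

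Adding a neutral reward changes no comparison between policies under any discount function. No model considered here can detect it. Knowing $R$ up to neutral rewards determines the policies of all three models for every $d$, and the $\gamma$-optimal policies for every $\gamma$.

We say that a polynomial $\varphi(z)=\sum_k\varphi_kz^k$ *annihilates* $d$ if $\sum_k\varphi_kd(t+k)=0$ for all $t\ge0$.

**Theorem 2.**

*(a) Let $d$ be hyperbolic, or any mixture with more than $n$ support points in $(0,1]$. If $|\Omega_s|>\min\{n,L(s)\}$ for every $s$, then the Boltzmann-resolute policy on $\Omega$ determines $R$ exactly up to neutral rewards.*

*(b) Let $\Omega=\mathcal S\times\mathbb N$, and let $d$ be arbitrary. The resolute model determines $R$ up to neutral rewards in every $n$-state environment if and only if no non-zero polynomial of degree at most $n$ annihilates $d$.*

*(c) Let $\Omega=\mathcal S\times\mathbb N$. The resolute model for $d_1$ identifies the Boltzmann-resolute policy for $d_2$ in every environment if and only if every annihilator of $d_1$ annihilates $d_2$. It identifies the $\gamma$-optimal policies in every environment if and only if every annihilator of $d_1$ vanishes at $\gamma$.*

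The count $L(s)+1$ in (a) cannot be lowered in general. If the transition graph on $\mathcal S$ is strongly connected, the hypothesis on $\Omega$ holds for the pairs that the agent actually visits. Part (c) separates two models of discounting that are often treated as interchangeable. A resolute hyperbolic agent reveals the $\gamma$-optimal policies for all $\gamma$. The annihilators of a quasi-hyperbolic $d$ are the multiples of $z(z-\delta)$, so there the guarantee holds only for $\gamma=\delta$.

**Example 1.** Let every action lead from $s_0$ to $s_1$. At $s_1$, one action leads to $s_2$ and the others terminate. At $s_2$, all actions terminate. Let the initial state be $s_0$ or $s_1$ with equal probability. Then $L(s_1)=1$ and $L(s_0)=L(s_2)=0$, and $s_1$ is visited at times $0$ and $1$. By Theorem 2(a), a resolute hyperbolic agent reveals the $\gamma$-optimal policies for every $\gamma$, even if only reachable pairs are observed.

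This environment is acyclic and non-trivial, so it refutes the resolute case of SA Theorem 9. The reward perturbation in that proof cancels at time $t$ only if $d(t+1)=d(1)d(t)$.

We turn to the two stationary models. The sophisticated feasible set has a closed form, with or without cycles.

**Theorem 3.** *For any $d$ and $p$, put $\pi=\pi_p$. Then $F^{\mathrm S}_d(p)$ is the $n$-dimensional affine space $\{R_p+\Delta_h:h\in\mathbb R^{\mathcal S}\}$, where*

$$\Delta_h(s,a)=h(s)-\big(P(s,a)-P_\pi(s)\big)G_d(P_\pi)h.$$

A reward lies in $F^{\mathrm N}_d(p)$ exactly when $Q^{\mathrm N}=R_p+\Phi$ for some potential. The substantive question is which potentials occur. SA Theorem 5 answers it for acyclic environments by backward induction. The answer remains true with cycles.

**Theorem 4.** *Let $d$ be non-increasing. For every $p$ and every potential $\Phi$, there is a reward with $Q^{\mathrm N}=R_p+\Phi$, and exactly one reward with $Q^{\pi_p}=R_p+\Phi$. Both claims can fail without the monotonicity assumption.*

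### Qualitative Characterisation

We now ask what a naïve or sophisticated policy identifies. Below, $\mathrm X$ stands for either $\mathrm N$ or $\mathrm S$. We begin from the familiar fact that the log-policy is a feasible reward (see Cao, Cohen, and Szpruch 2021, Theorem 1). Normalised as $R_p$, it is feasible for all discount functions simultaneously.

**Proposition 1.** *For every $d$, the reward $R_p$ has $Q_0=Q^{\pi_p}=R_p$, and so lies in $F^{\mathrm X}_d(p)$. Consequently, $F^{\mathrm X}_d(p)$ identifies the $\gamma$-optimal policies if and only if, for each of its members, the $\gamma$-optimal actions are exactly the modes of $p$.*

So for these agents, IRL can identify the optimal policy only when it could be read off directly from the behaviour. The next theorem says when this is the case.

**Theorem 5.** *Let $\tau$ be acyclic, and let $d_1,d_2$ be gapless.*

*(a) If $d_1(t)=d_2(t)$ for all $t\le L(\tau)$, then model $\mathrm X$ gives the same policy under $d_1$ and $d_2$ for every reward.*

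*(b) Otherwise there are a state $s$, actions $a\ne b$, and a non-empty open set of rewards $R_1$ with the following property. Some $R_2$ has the same $\mathrm X$-policy as $R_1$ under $d_1$, but under $d_2$ the unique mode at $s$ is $a$ for $R_1$ and $b$ for $R_2$. This holds whether $d_2$ is used in the naïve model, the sophisticated model, or the resolute model at time $0$.*

*In particular, model $\mathrm X$ with a gapless discount function $d$ identifies the $\gamma$-optimal policies if and only if $d(t)=\gamma^t$ for all $t\le L(\tau)$.*

For hyperbolic discounting, this gives three cases. Every $\gamma$ works if $L(\tau)=0$, only $\gamma=1/(1+\kappa)$ works if $L(\tau)=1$, and no $\gamma$ works if $L(\tau)\ge2$.

The same threshold governs misspecification, as studied for exponential discounting by Skalse and Abate (2023).

**Corollary 1.** *Let $\tau$ be acyclic and $d_1,d_2$ gapless. Suppose that a learner assumes model $\mathrm X$ with $d_1$, while the agent follows model $\mathrm Y\in\{\mathrm N,\mathrm S\}$ with $d_2$. Then every fitted reward has the correct $\gamma$-optimal policies, for every true reward, if and only if $d_1(t)=d_2(t)=\gamma^t$ for all $t\le L(\tau)$.*

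With cycles, one state can be reached after arbitrarily many steps, and discrepancies in the discount weights can cancel. For mixtures, this happens in only one way. Define

$$\Gamma(\lambda)=\int\frac{x}{1-\lambda x}\,d\nu(x)\Big/\int\frac{1}{1-\lambda x}\,d\nu(x),\qquad-1<\lambda<1.$$

**Theorem 6.** *Let $\tau$ be any episodic transition function with $L(\tau)\ge1$, and let $d$ be a mixture. Model $\mathrm X$ identifies the $\gamma$-optimal policies if and only if there is a $\lambda\in(-1,1)$ such that $\gamma=\Gamma(\lambda)$ and*

$$wP_\pi=\lambda w\quad\text{for every contrast }w\text{ and every decision rule }\pi.$$

**Example 2.** At $s_0$, let the agent either terminate or enter $s_1$. At $s_1$, let every action stay with probability $1/2$ and terminate otherwise. Here $\lambda=1/2$. For $d(t)=1/(1+t)$, the optimal policy is identifiable exactly when $\gamma=2-1/\ln2\approx0.557$. Since $d(1)=1/2$, the condition of SA Theorem 9 does not carry over to environments with cycles.

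Theorems 5 and 6 concern a model as a whole. We finally consider a single observed policy.

**Theorem 7.** *For any $d$ and $p$, put $\pi=\pi_p$. The set $F^{\mathrm S}_d(p)$ identifies the $\gamma$-optimal policies if and only if*

$$wG_d(P_\pi)=wG_\gamma(P_\pi)\quad\text{for every contrast }w.\tag{3}$$

*If (3) fails, the set contains two rewards with no common $\gamma$-optimal policy. If $\tau$ is acyclic and $m$ is the first time with $d(m)\ne\gamma^m$, then (3) is equivalent to $wP_\pi^{m-1}=0$ for every contrast $w$.*

**Proposition 2.** *Let $L(\tau)\ge1$ and let $d$ be non-increasing. For every $p$, the set $F^{\mathrm X}_d(p)$ identifies the Boltzmann-rational policy for at most one $\gamma$.*

Unless $\mathrm P=\mathrm{NP}$, the naïve model has no efficiently checkable analogue of (3).

**Theorem 8.** *Fix $d$ and $\gamma$ with $d(1)=\gamma$ and $d(2)\ne\gamma^2$. Given $\tau$ and $p$ with rational entries, it is coNP-hard to decide whether $F^{\mathrm N}_d(p)$ identifies the $\gamma$-optimal policies. This holds even if all episodes last at most three steps.*

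SA Theorem 9 asserts failure at *every* true reward when $d(1)\ne\gamma$. Theorem 7 and the construction for Theorem 8 show that this quantifier cannot be kept when the first disagreement comes later, because identifiability then depends on $p$. This is why Theorem 5(b) asserts failure on an open set.

## 5 Discussion and Further Work

What can be learnt from a hyperbolic agent depends on how it handles its own inconsistency. A resolute agent weighs the same consequences differently at different times, and this variation reveals everything about the reward that affects a comparison of policies. A naïve or sophisticated agent reveals the optimal policy only when its most likely actions are already optimal. We have determined the environments in which that is guaranteed.

Some questions remain. For naïve agents in environments with cycles, our criterion covers only mixtures, and we do not know whether the naïve reward in Theorem 4 is unique. We have not classified when naïve behaviour determines sophisticated behaviour under the same discount function. Theorem 2 also assumes that $d$ and the policy are known exactly. Its proof inverts moment matrices that can be badly conditioned, so finite-sample guarantees need a separate analysis.

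## Appendix A: Proofs

### Core Lemmas

**Lemma 1** (Bertsekas and Tsitsiklis 1996, Proposition 2.2). *If $\tau$ is episodic, there are a positive vector $u$ and a constant $\rho\in[0,1)$ such that $P(s,a)u\le\rho\,u(s)$ for all $s,a$.*

We use the norms $\|V\|=\max_s|V(s)|/u(s)$ and $\|R\|=\max_{s,a}|R(s,a)|/u(s)$. Lemma 1 has three immediate consequences.

- Every $P_\pi$ has spectral radius at most $\rho$.
- Under any policy started at $s$, we have $\mathbb E|R(s_k,a_k)|\le\rho^ku(s)\|R\|$. Hence the $V_t$ are uniformly bounded, and Lipschitz in $R$.
- The recursion (1) is a $\rho$-contraction on bounded functions on any observation set. Hence $(V_t)$ is its only bounded solution there.

**Lemma 2.** *A reward is neutral if and only if all its effect sequences vanish.*

*Proof.* Each $c_k$ is a difference between the expected step-$k$ rewards of two policies, so it vanishes for a neutral reward. Conversely, suppose all effect sequences vanish, and put $h_k=P_\pi^k\Delta_\pi$. Then $\Delta(s,a)=h_0(s)$ and $P(s,a)h_k=h_{k+1}(s)$ for all $s,a,k$. Conditioning backwards one step at a time, the expected step-$k$ reward from $s$ is $h_k(s)$ under every policy. ∎

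**Lemma 3.** *Let $\tau$ be acyclic, let $w$ be a contrast at $s$, and let $v=wP_{\pi_1}\cdots P_{\pi_{k-1}}$ for decision rules $\pi_i$. If $v(x)\ne0$, then $k+L(x)\le L(s)$.*

*Proof.* This is immediate if $L(x)=0$. Otherwise choose a contrast $w'$ at $x$ and a product $M$ of $L(x)-1$ decision-rule matrices with $w'M\ne0$. There are decision rules $\pi,\pi'$ differing only at $x$ such that $v(P_\pi-P_{\pi'})=v(x)w'$. So one of $vP_\pi M$ and $vP_{\pi'}M$ is non-zero. Each is $w$ multiplied by $k+L(x)-1$ matrices. ∎

The next lemma shows that a single decision rule always witnesses the control depth.

**Lemma 4.** *Let $\tau$ be acyclic and let $w$ be any row vector. If $wP_\pi^j=0$ for every decision rule $\pi$, then $wP_{\pi_1}\cdots P_{\pi_j}=0$ for all decision rules $\pi_1,\dots,\pi_j$.*

*Proof.* We use induction on $j$, the case $j=0$ being trivial. Let $\pi'$ differ from $\pi$ only at $x$. Then $P_{\pi'}=P_\pi+e_xv$, where $e_x$ is the unit column vector at $x$ and $v=P(x,\pi'(x))-P(x,\pi(x))$. Since $x$ cannot be revisited, $vP_\pi^ie_x=0$ for all $i\ge0$. Expanding the power therefore gives

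$$0=wP_{\pi'}^j-wP_\pi^j=\sum_{i=0}^{j-1}(wP_\pi^ie_x)\,vP_\pi^{j-1-i}.$$

As $P_\pi$ is nilpotent, the non-zero vectors among $v,vP_\pi,vP_\pi^2,\dots$ are linearly independent. So every term vanishes, and in particular $w(x)\,vP_\pi^{j-1}=0$. For any decision rule $\pi_1$, it follows that

$$wP_{\pi_1}P_\pi^{j-1}=wP_\pi^j+\sum_xw(x)\big(P(x,\pi_1(x))-P(x,\pi(x))\big)P_\pi^{j-1}=0.$$

This holds for all $\pi$, so the induction hypothesis applies to $wP_{\pi_1}$. ∎

**Lemma 5.** *Let $M$ be nilpotent, and let $m$ be the first time with $d_1(m)\ne d_2(m)$. Then $wG_{d_1}(M)=wG_{d_2}(M)$ if and only if $wM^{m-1}=0$.*

*Proof.* We have $G_{d_1}(z)-G_{d_2}(z)=z^{m-1}E(z)$ with $E(0)\ne0$, and $E(M)$ is invertible. ∎

### Resolute Policies

**Proof of Theorem 1.** Put $\Phi_t=\sum_{k\ge0}d(t+k)P_\pi^k\Delta_\pi$. Condition (2) says that $d(t)\Delta(s,a)+P(s,a)\Phi_{t+1}$ is independent of $a$ whenever $(s,t)\in\Omega$. Evaluating at $a=\pi(s)$ shows that this is equivalent to

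$$d(t)\Delta(s,a)+P(s,a)\Phi_{t+1}=\Phi_t(s)\qquad\text{for all }(s,t)\in\Omega\text{ and all }a.\tag{4}$$

Let primes denote quantities for $R+\Delta$. If (4) holds, then $V_t+\Phi_t$ is a bounded solution of (1) for $R+\Delta$ on $\Omega$. It thus equals $V'_t$ there. Hence $Q'_t(s,a)=Q_t(s,a)+\Phi_t(s)$ on $\Omega$, and the policies agree.

Conversely, suppose the policies agree on $\Omega$. There $Q'_t(s,a)-Q_t(s,a)$ is independent of $a$, so it equals $\Psi_t(s):=V'_t(s)-V_t(s)$. By (1), the bounded sequence $\Psi$ satisfies (4) in place of $\Phi$. Taking $a=\pi(s)$ and iterating within $\Omega$ gives $\Psi=\Phi$ on $\Omega$, because $P_\pi^k\to0$. So (4) holds. ∎

**Proof of Theorem 2.** Neutral rewards satisfy (2) by Lemma 2. For an arbitrary $\Delta$, the effect sequence at $(s,a,b)$ has generating function

$$C(z)=\sum_kc_kz^k=c_0+z\,w(I-zP_\pi)^{-1}\Delta_\pi=\frac{\varphi(z)}{q(z)},$$

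where $w=P(s,a)-P(s,b)$ and $q(z)=\det(I-zP_\pi)$. By Cramer's rule, $\varphi$ is a polynomial of degree at most $n$. The polynomial $q$ has no zero in the closed unit disc, and is positive on $[0,1]$. If $L(s)<n$, then $C$ is itself a polynomial of degree at most $L(s)$, and we take $q=1$ instead. In both cases $\deg\varphi\le\ell:=\min\{n,L(s)\}$.

*(a)* Choose $t_0<\dots<t_\ell$ in $\Omega_s$. Condition (2) gives $\int x^{t_i}C(x)\,d\nu=0$ for each $i$. So the coefficient vector of $\varphi$ lies in the kernel of the matrix

$$M_{ij}=\int\frac{x^{t_i+j}}{q(x)}\,d\nu(x),\qquad0\le i,j\le\ell.$$

The Cauchy–Binet formula for integrals (Karlin 1968) gives

$$\det M=\int_{x_0<\dots<x_\ell}\det\big(x_k^{t_i}\big)_{i,k}\,\det\big(x_k^j\big)_{j,k}\prod_k\frac{d\nu(x_k)}{q(x_k)}.$$

Both determinants in the integrand are generalised Vandermonde determinants. They are positive when $x_0>0$ and non-negative when $x_0=0$. The region $0<x_0<\dots<x_\ell$ has positive measure by the support assumption. Hence $\det M>0$ and $\varphi=0$. By Lemma 2, $\Delta$ is neutral.

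To see that the count cannot be lowered, take a chain of $n$ states whose only choice is at the first state $s$: traverse the chain or terminate. Then $L(s)=n-1$. We can prescribe $c_0,\dots,c_{n-1}$ freely at $s$ while keeping the effect sequences at all other states zero. Fewer than $n$ equations of the form (2) leave a non-zero solution.

*(b)* Let $\sigma$ be the shift $(\sigma d)(t)=d(t+1)$ on bounded sequences. Condition (2) for all $t$ reads $C(\sigma)d=0$. The Taylor coefficients of $1/q$ are absolutely summable, so $q(\sigma)$ is invertible. Therefore

$$\text{(2) holds for all }t\quad\Longleftrightarrow\quad\varphi\text{ annihilates }d.\tag{5}$$

This proves the "if" direction.

For the converse, we realise any polynomial $\varphi$ of degree at most $n$ as a generating function. Take states $0,\dots,n-1$, with indices modulo $n$. At state $0$, action $a$ moves to state $1$ with probability $1/2$ and otherwise terminates, while all other actions terminate. At each state $i\ne0$, all actions move to $i+1$. Let $\pi(0)\ne a$, and set

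$$\Delta(0,a)=\varphi_0+2\varphi_n,\qquad\Delta(0,b)=2\varphi_n\ \ (b\ne a),\qquad\Delta(i,\cdot)=2\varphi_i\ \ (0<i<n).$$

Then $C=\varphi$ at $(0,a,b)$ and $C=-\varphi$ at $(0,b,a)$ for $b\ne a$, and $C=0$ elsewhere. If $\varphi\ne0$ annihilates $d$, then $\Delta$ satisfies (2) but is not neutral.

*(c)* Both "if" directions follow from (5). For the second, note that $\varphi$ annihilates $\gamma^t$ exactly when $\varphi(\gamma)=0$, and that $Q_0=Q^\star$ for this discount function.

For the converses, apply the construction in (b) to an annihilator $\varphi$ of $d_1$. Then $\Delta$ and the zero reward have the same policy under $d_1$. If $\varphi$ does not annihilate $d_2$, their policies under $d_2$ differ by Theorem 1. If $\varphi(\gamma)\ne0$, then two policies have $\gamma$-discounted values under $\Delta$ that differ by $\varphi(\gamma)$, whereas all policies are optimal for the zero reward. ∎

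### Exact Characterisation of Identifiability

We prove Proposition 1 first, as it is used repeatedly.

**Proof of Proposition 1.** The reward $R_p$ is non-positive and vanishes exactly on the modes. Hence $V_t=0$ for all $t$, and $(R_p)_{\pi_p}=0$. This gives $Q_0=Q^{\pi_p}=R_p$, and shows that $\pi_p$ is canonical. Taking $d(t)=\gamma^t$ gives $Q^\star=R_p$. So $F^{\mathrm X}_d(p)$ always has a member whose $\gamma$-optimal actions are the modes. ∎

**Proof of Theorem 3.** A canonical policy that yields $p$ is uniform on the modes of $p$, so it equals $\pi$. Conversely, if $Q^\pi-R_p$ is independent of the action, then $\pi$ is canonical and yields $p$.

The map $R\mapsto Q^\pi$ is linear and fixes $R_p$. So $R_p+\Delta$ is feasible if and only if $\Delta(s,a)+P(s,a)G_d(P_\pi)h$ is independent of $a$, where $h=\Delta_\pi$. Equating this expression with its average under $\pi$ gives $\Delta=\Delta_h$. Finally, $(\Delta_h)_\pi=h$ for every $h$. Thus every $h$ gives a feasible reward, and $h\mapsto\Delta_h$ is injective. ∎

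**Proof of Theorem 4.** We first bound a reward in terms of its $Q$-function, by adapting the telescoping argument of the Eneström–Kakeya theorem. For any policy started at $s$, monotonicity of $d$ gives

$$\Big|\sum_k\big(d(k)-d(k+1)\big)\,\mathbb E R(s_k,a_k)\Big|\le u(s)\|R\|.$$

Taking suprema over policies yields $\|V_0-V_1\|\le\|R\|$. Also $\|V_0\|\le\|Q^{\mathrm N}\|$. Since $R(s,a)=Q^{\mathrm N}(s,a)-P(s,a)V_1$, we obtain $\|R\|\le\|Q^{\mathrm N}\|+\rho(\|Q^{\mathrm N}\|+\|R\|)$. Hence

$$\|R\|\le\frac{1+\rho}{1-\rho}\,\|Q^{\mathrm N}\|\tag{6}$$

for every non-increasing discount function.

Schaefer's (1955) theorem states that a continuous map $T$ of a finite-dimensional normed space to itself has a fixed point if the solutions of $R=\theta T(R)$, over all $\theta\in[0,1]$, form a bounded set. Put $Q=R_p+\Phi$ and $T(R)(s,a)=Q(s,a)-P(s,a)V_1$, where $V_1$ is computed from $R$. If $R=\theta T(R)$, then

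$$R(s,a)+\theta P(s,a)V_1=\theta Q(s,a).$$

The left side is the naïve $Q$-function of $R$ for the non-increasing discount function $(1,\theta d(1),\theta d(2),\dots)$. So (6) bounds $R$ uniformly in $\theta$. Thus $T$ has a fixed point, and this reward has $Q^{\mathrm N}=Q$.

The derivation of (6) also applies to the values of the fixed policy $\pi_p$. So the linear map $R\mapsto Q^{\pi_p}$ is injective, and hence bijective.

For the last claim, take $d=(1,1,0,1,0,0,\dots)$ and $\lambda\in(0,1)$ with $\lambda+\lambda^3=1$. Take two states, and let every action move to the other state with probability $\lambda$ and terminate otherwise. Put $h(s)=\max_aR(s,a)$. In either model, the potential at $s$ is $h(s)+(\lambda+\lambda^3)h(s')=h(s)+h(s')$, where $s'$ is the other state. So only constant potentials occur. ∎

### Comparative Characterisation of Identifiability

**Proof of Theorem 5.** Write $L=L(\tau)$.

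*(a), sophisticated model.* For any stationary $\pi$, the matrix $P_\pi$ is a convex combination of decision-rule matrices. So $wP_\pi^{k-1}=0$ for every contrast $w$ and every $k>L$. The differences $Q^\pi(s,a)-Q^\pi(s,b)$ are therefore the same under $d_1$ and $d_2$. It follows that the canonical policy and the resulting Boltzmann policy are also the same.

*(a), naïve model.* The agent's plan may depend on discount weights beyond time $L$, and we must show that this has no effect. We claim that if $t+L(s)\le L$, then the differences $Q_t(s,a)-Q_t(s,b)$ agree under $d_1$ and $d_2$. The case $t=0$ is the result.

We use downward induction on $t$. The claim is vacuous for $t>L$. Let $\pi^i_j$ be the decision rule that maximises $Q_j$ under $d_i$, with ties broken by a fixed order on $\mathcal A$. Put $w^i_1=P(s,a)-P(s,b)$ and $w^i_{k+1}=w^i_kP_{\pi^i_{t+k}}$. Unrolling (1) under $d_i$ gives

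$$Q_t(s,a)-Q_t(s,b)=d_i(t)\big(R(s,a)-R(s,b)\big)+\sum_{k=1}^{L(s)}d_i(t+k)\,w^i_kR_{\pi^i_{t+k}}.$$

If $w^1_k(x)\ne0$, then Lemma 3 gives $t+k+L(x)\le L$. The induction hypothesis then gives $\pi^1_{t+k}(x)=\pi^2_{t+k}(x)$. It follows, successively in $k$, that $w^1_k=w^2_k$ and that $w^i_kR_{\pi^i_{t+k}}$ does not depend on $i$. All discount weights in the display have index at most $L$, so the claim follows.

*(b)* Let $m\le L$ be the first time at which $d_1$ and $d_2$ differ. By Lemma 4, there are a contrast $w=P(s,a)-P(s,b)$ and a decision rule $\pi$ with $wP_\pi^{m-1}\ne0$. By Lemma 5, we can choose $h$ so that the numbers $g_i=wG_{d_i}(P_\pi)h$ satisfy $g_1<g_2$.

Let $D$ be the set of states reachable from $s$ in one or more steps. Then $s\notin D$, and the $g_i$ depend only on the values of $h$ on $D$. For $x\in D$, set $R_1(x,\pi(x))=h(x)$ and give every other action the reward $-K$.

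We check that, for large $K$ and under either $d_i$, both the plan and the canonical policy can be taken to be $\pi$ on $D$. The value $V_1(x)$ is a maximum over finitely many deterministic plans. If a plan deviates from $\pi$ with positive probability at a time with positive discount weight, its value tends to $-\infty$ as $K\to\infty$. Every other plan has the same value as $\pi$, because $d_i$ is gapless. So $\pi$ attains $V_1$ on $D$. Moreover, for large $K$, the action $\pi(x)$ is the unique maximiser of $Q^\pi(x,\cdot)$ for each $x\in D$. By backward induction, the canonical policy equals $\pi$ on $D$.

In all three models, the $Q$-value under $d_i$ of an action $a'$ at state $s$ and time $0$ is therefore

$$R_1(s,a')+P(s,a')G_{d_i}(P_\pi)h.$$

Set $R_1(s,a)=-(g_1+g_2)/2$ and $R_1(s,b)=0$. Make the other rewards at $s$ sufficiently negative, and define $R_1$ arbitrarily outside $D\cup\{s\}$. The unique mode at $s$ is then $b$ under $d_1$ and $a$ under $d_2$. The construction uses finitely many strict inequalities, so this remains true in a neighbourhood of $R_1$.

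For any reward in that neighbourhood, let $p$ be its $\mathrm X$-policy under $d_1$, and put $R_2=R_p$. By Proposition 1, $R_2$ yields $p$ at time $0$ in all three models and under both discount functions. Its unique mode at $s$ is $b$.

The final statement of the theorem is the case $d_2(t)=\gamma^t$. ∎

**Proof of Corollary 1.** The requirement is that, for each $p$, every member of $F^{\mathrm X}_{d_1}(p)$ has the same $\gamma$-optimal policies as every member of $F^{\mathrm Y}_{d_2}(p)$. Both sets contain $R_p$. So the requirement holds if and only if both models identify the $\gamma$-optimal policies. Now apply Theorem 5. ∎

We prove Theorem 7 next, since Theorem 6 uses it.

**Proof of Theorem 7.** Each vector $P(s,a)-P_\pi(s)$ is an average of contrasts. If (3) holds, Theorem 3 therefore gives the same feasible set for $d$ as for $\gamma^t$. Every member of this set has Boltzmann-rational policy $p$, so its $\gamma$-optimal actions are the modes.

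Suppose (3) fails for $w=P(s,a)-P(s,b)$. Choose $h$ with $w\big(G_\gamma(P_\pi)-G_d(P_\pi)\big)h\ne0$. This number is $Q^\pi(s,a)-Q^\pi(s,b)$ for the reward $\Delta_h$ and the discount function $\gamma^t$. So the largest and smallest $\gamma$-discounted values of $\Delta_h$ from $s$ are different.

The values of $R_p$ are bounded over all policies. Hence an optimal policy for $R_p+K\Delta_h$ has $\Delta_h$-value within $O(1/K)$ of the largest value, and an optimal policy for $R_p-K\Delta_h$ has $\Delta_h$-value within $O(1/K)$ of the smallest. For large $K$, no policy is optimal for both. Both rewards are feasible by Theorem 3.

The acyclic statement is Lemma 5. ∎

**Proof of Theorem 6.** *Sufficiency.* Let $w=P(s,a)-P(s,b)$, and suppose $w(x)\ne0$. Comparing the identity $wP_\pi=\lambda w$ for decision rules that differ only at $x$ shows that all actions at $x$ have the same transitions. At such a state, both the optimal plan and any canonical policy collect the reward $h(x):=\max_{a'}R(x,a')$.

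Hence $wV_t=d(t)\,wh+\lambda\,wV_{t+1}$, which gives $wV_1=G_d(\lambda)\,wh$. Likewise $wG_d(P_\pi)R_\pi=G_d(\lambda)\,wh$ for any canonical $\pi$. In both models, therefore,

$$Q(s,a)-Q(s,b)=R(s,a)-R(s,b)+G_d(\lambda)\,wh.$$

The same formula holds for $Q^\star$ with $G_\gamma$ in place of $G_d$. Now $\Gamma(\lambda)=G_d(\lambda)/(1+\lambda G_d(\lambda))$, so $\gamma=\Gamma(\lambda)$ implies $G_d(\lambda)=G_\gamma(\lambda)$. The observed policy is then Boltzmann-rational for every feasible reward.

*Necessity.* Fix a decision rule $\pi$, a state $s$ and an action $b$ such that $w=P(s,\pi(s))-P(s,b)$ is non-zero. Let $\chi$ be the monic polynomial of least degree $k\ge1$ with $w\chi(P_\pi)=0$, and put $q(z)=z^k\chi(1/z)$. The roots of $\chi$ are eigenvalues of $P_\pi$. So $q(0)=1$ and $q>0$ on $[0,1]$.

The vectors $w,wP_\pi,\dots,wP_\pi^{k-1}$ are linearly independent. As $h$ varies, the sequence $(wP_\pi^jh)_j$ therefore ranges over all solutions of the recurrence with characteristic polynomial $\chi$. Its generating function ranges over all fractions with denominator $q$ and numerator of degree less than $k$. Consequently, as $c_0\in\mathbb R$ and $h$ vary,

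$$C(z)=c_0+z\,w(I-zP_\pi)^{-1}h$$

ranges over all $\varphi/q$ with $\deg\varphi\le k$.

Let $\psi$ be any polynomial of degree less than $k$ that is positive on $[0,1]$. Let $\mu_\psi$ be the mean of the probability measure proportional to $(\psi/q)\,d\nu$. Choose $c_0$ and $h$ so that $C(x)=(x-\mu_\psi)\psi(x)/q(x)$, and put $I_t=\int x^tC(x)\,d\nu$. Then $I_0=0$, and

$$I_t=\int(x^t-\mu_\psi^t)(x-\mu_\psi)\frac{\psi(x)}{q(x)}\,d\nu\ge0\qquad\text{for all }t.$$

We claim that identification forces $C(\gamma)=0$.

In the sophisticated model, apply Theorem 7 to any $p$ with $\pi_p=\pi$. This gives

$$C(\gamma)=c_0+wG_\gamma(P_\pi)h=c_0+wG_d(P_\pi)h=I_0=0.$$

In the naïve model, define $R$ by $R_\pi=h$ and $R(s,b)=h(s)-c_0$, with all other entries equal to $-K$. Let $U_t=\sum_jd(t+j)P_\pi^jh$ be the value of following $\pi$ from time $t$. Since $d$ is non-increasing, both $\|U_t\|$ and $\|U_{t+1}\|$ are at most $d(t)\|h\|/(1-\rho)$. So a single large $K$ ensures that, at every time, deviating to an action with reward $-K$ is worse than following $\pi$. For the remaining deviation,

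$$U_t(s)-\big(d(t)R(s,b)+P(s,b)U_{t+1}\big)=d(t)c_0+wU_{t+1}=I_t\ge0.$$

Thus $U$ solves (1), and $U=V$. The actions of $\pi$ are therefore modes of the naïve policy. Since $I_0=0$, so is $b$ at $s$. By Proposition 1, all these actions are $\gamma$-optimal. So $\pi$ is $\gamma$-optimal, and $C(\gamma)=Q^\star(s,\pi(s))-Q^\star(s,b)=0$. This proves the claim.

It follows that $\mu_\psi=\gamma$ for every admissible $\psi$. If $k\ge2$, both $\psi=1$ and $\psi=1+x$ are admissible. But $\mu_{1+x}-\mu_1=v/(1+\mu_1)$, where $v$ is the variance of the probability measure proportional to $d\nu/q$. This variance is positive because $\nu$ is not a point mass, which is a contradiction.

Hence $k=1$. So $wP_\pi=\lambda w$ for some real $\lambda$ with $|\lambda|\le\rho$, and $q(x)=1-\lambda x$. Therefore $\gamma=\mu_1=\Gamma(\lambda)$.

The function $\Gamma$ is strictly increasing. Indeed, passing from $\lambda$ to $\lambda'>\lambda$ reweights the measure by $(1-\lambda x)/(1-\lambda'x)$, which is strictly increasing in $x$ and so raises the mean. Thus $\lambda$ is determined by $\gamma$, and does not depend on $\pi$, $s$ or $b$. Finally, for each $\pi$, every contrast is a difference of two vectors of the form $P(s,\pi(s))-P(s,b)$, and at least one such vector is non-zero because $L(\tau)\ge1$. ∎

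**Proof of Proposition 2.** Suppose $F=F^{\mathrm X}_d(p)$ identifies the Boltzmann-rational policy for two rates $\gamma\ne\gamma'$. By Proposition 1, that policy is $p$ in both cases. So $F$ lies in both affine spaces given by Theorem 3 for these rates. Put $\pi=\pi_p$. Since $(\Delta_h)_\pi=h$, a point of the intersection has the same parameter $h$ in both spaces. This parameter satisfies

$$0=w\big(G_\gamma(P_\pi)-G_{\gamma'}(P_\pi)\big)h=(\gamma-\gamma')\,w(I-\gamma P_\pi)^{-1}(I-\gamma'P_\pi)^{-1}h$$

for every contrast $w$. Some contrast is non-zero, so the intersection has dimension less than $n$.

By Theorem 4, the map sending a reward to its potential takes $F$ onto $\mathbb R^n$. This map is Lipschitz. But a Lipschitz image of a subset of a lower-dimensional affine space has measure zero in $\mathbb R^n$, which is a contradiction. ∎

**Proof of Theorem 8.** We encode a graph problem as the positivity of a homogeneous piecewise-linear function, an approach used for ReLU networks by Froese, Grillo, and Skutella (2025). Given a graph on $W=\{1,\dots,N\}$ with $N\ge3$, and an integer $J\ge1$, it is NP-complete to decide whether there is an independent set of size $J$ (Karp 1972).

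Let $\mathcal B$ consist of the singletons, the edges, and $W$ itself. Assign the weights

$$\omega_{\{i\}}=1-\deg i,\qquad\omega_{\{i,j\}}=1,\qquad\omega_W=1-J,$$

and put $Z=1+\sum_B|\omega_B|$. The environment has actions $0,\dots,N$ and the following states.

- At $y_i$, for $i\in W$, every action terminates.
- At $x_B$, for $B\in\mathcal B$, each action $i\in B$ leads to $y_i$, and every other action terminates.
- At $s$, action $0$ leads to $x_B$ with probability $\max(\omega_B,0)/Z$. Every other action leads to $x_B$ with probability $\max(-\omega_B,0)/Z$. The remaining probability goes to the terminal state.

Let $p$ be uniform, except that at $s$ action $0$ is twice as likely as each other action. Put $\eta=\beta^{-1}\log2$ and $\epsilon=d(2)-\gamma^2\ne0$.

Since $d(1)=\gamma$, a reward is feasible if and only if there are real numbers $v_i$ and $\Phi_B$ such that

$$R(y_i,\cdot)=v_i,\qquad R(x_B,a)=\begin{cases}\Phi_B-\gamma v_a&a\in B,\\ \Phi_B&a\notin B,\end{cases}$$

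and, for all $b\ne0$,

$$R(s,0)-R(s,b)=\eta-\frac1Z\sum_B\omega_BV_1(x_B).$$

The numbers $v_i$ and $\Phi_B$ are unconstrained. By (1), $V_1(x_B)=\gamma\Phi_B+\max\big(0,\max_{i\in B}\epsilon v_i\big)$.

Under exponential discounting with $\gamma$, all actions are optimal at $y_i$ and at $x_B$, and the optimal value of $x_B$ is $\Phi_B$. Hence

$$Q^\star(s,0)-Q^\star(s,b)=\eta-\frac{H(\epsilon v)}Z,\qquad H(z)=\sum_B\omega_B\max\Big(0,\max_{i\in B}z_i\Big).$$

By Proposition 1, identification holds exactly when this difference is positive for all $v$. Since $H$ is positively homogeneous, that is equivalent to $H\le0$ on $\mathbb R^N$.

We have $H(z)=\int_0^\infty H(\mathbf 1_{\{i:z_i>\theta\}})\,d\theta$, so it suffices to test indicator vectors. For a non-empty set $T\subseteq W$ that contains $e(T)$ edges, the degrees in $T$ sum to $e(T)$ plus the number of edges meeting $T$. Therefore

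$$H(\mathbf 1_T)=|T|-e(T)+1-J.$$

The maximum of $|T|-e(T)$ is the independence number, because deleting one endpoint of each edge inside $T$ leaves an independent set. So $F^{\mathrm N}_d(p)$ identifies the $\gamma$-optimal policies if and only if the graph has no independent set of size $J$. The construction takes polynomial time. ∎

## Appendix B: The Unweighted Resolute Q-Function

The formula printed by SA is

$$\widetilde Q_t(s,a)=R(s,a)+P(s,a)V_{t+1}=Q_t(s,a)+(1-d(t))R(s,a).$$

A neutral reward changes both terms on the right by amounts that do not depend on $a$, so it is also undetectable under this formula.

Let $d$ be hyperbolic, and suppose first that all times are observed. As $t\to\infty$ we have $V_{t+1}\to0$, so the Boltzmann policies of $\widetilde Q_t$ determine every difference $R(s,a)-R(s,b)$. They therefore determine every difference $Q_t(s,a)-Q_t(s,b)$. By Theorem 2(a), they determine $R$ up to neutral rewards in every episodic environment.

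Now suppose that only the reachable pairs of Example 1 are observed, and that $R$ and $R+\Delta$ give the same policy under the printed formula. At $s_0$ and $s_2$, this forces $\Delta$ to be independent of the action. At $s_1$, it gives $c_0+d(1)c_1=c_0+d(2)c_1=0$. Since $d(1)\ne d(2)$, all effect sequences vanish and $\Delta$ is neutral. Example 1 thus refutes the resolute case of SA Theorem 9 under either formula and either convention about observation.
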